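# The price of an adaptive nature in ambiguity and risk averse inventory models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the long run average inventory model of Chen and Sun, a planner with exponential utility pays a fixed ordering cost, and nature picks each period's demand distribution after seeing the inventory level. We ask what nature gains by looking. We study cost minimization without pricing, with bounded demand and a convex compact ambiguity set. If the set is the convex hull of $m$ distributions, the largest possible ratio of the planner's optimal cost to the optimal cost under the worst i.i.d. demand is asymptotic to $m/\ln m$. In contrast, the ratio is at most 8 for a risk neutral planner, and at most 53 at every level of risk aversion when holding and backlogging costs are linear. A nature who may change the distribution over time, but cannot look, gains at most an absolute constant factor.

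## 1 Introduction

Ambiguity aversion in inventory control is usually motivated by estimation error: demands are independent, but their distribution is not known. The dynamic programs used to model it grant nature much more. She may inspect the stock in every period and choose the distribution that does the most harm at that level.

Both descriptions appear in Chen and Sun (2012), who prove that stationary $(s,S,p)$ policies are optimal for a risk and ambiguity averse planner with a fixed ordering cost. Their long run average criterion (12) lets nature choose from the direct product $\Theta^\infty$ of the ambiguity set $\Theta$. Their recursion (13) lets her react to the inventory. The two are treated as equivalent, which is the standard conclusion if the factors of $\Theta^\infty$ may depend on the history. In this paper we ask how far apart they can be if demands really are independent, and how far both can be from the worst single distribution.

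For the cost model without pricing, we show that a risk averse planner can lose a factor $(1+o(1))\,m/\ln m$, and no more, when $\Theta$ is the convex hull of $m$ distributions. The $(s,S)$ policy that is optimal against a reacting nature can be suboptimal by the same factor for independent demands. The loss is due to feedback, since time variation alone is worth only a constant factor. It also needs all three features of the model. There is no loss without ambiguity or without a fixed cost, and the loss is at most a factor 8 without risk aversion.

The closest earlier work is Xin and Goldberg (2021). Following Shapiro (2012), they compare the product and dynamic programming formulations of a finite horizon, risk neutral inventory model with moment constraints and no fixed cost. They give conditions under which the formulations agree and examples in which they do not. Iancu et al. (2015) study how well nested coherent risk measures approximate a static one over a finite horizon. Iyengar (2005) and Nilim and El Ghaoui (2005) show that time variation does not help nature in discounted rectangular models, but their stationary nature already assigns a separate distribution to each state and action. To our knowledge, no multiplicative bound has been published for a model with a fixed cost, even under risk neutrality.

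The main difficulty is that exponential utility can be governed by order cycles in which several rare demands occur. Renewal estimates based on truncated means (Erickson (1973); see Dean et al. (2008) for their use in adaptivity gaps) do not detect such cycles. We therefore expand the cost in the number of rare demands and use the fact that demands commute. Nature's adaptive choices are then compared with one random mixture of the $m$ distributions, an averaging device borrowed from universal portfolios (Cover and Ordentlich (1996)). The lower bound encodes a decision tree in the inventory level. Trees are a familiar source of adaptivity gaps; see Gupta et al. (2017).

Section 2 gives the model. Section 3 states and proves the main results, with two shorter proofs deferred to the appendix.

## 2 Model formulations

### 2.1 Inventory system

The initial inventory is $x_1=0$. In period $t$ the planner raises the inventory from $x_t$ to $y_t\ge x_t$. A demand $D_t$ then occurs, and $x_{t+1}=y_t-D_t$. The cost over $T$ periods is

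$$C_T=\sum_{t=1}^T\big(k\,\mathbf 1\{y_t>x_t\}+h(y_t-D_t)\big).$$

This is the model of Chen and Sun with the price fixed at the unit ordering cost.

**Assumption 2.1** *The fixed cost $k$ is positive. The function $h:\mathbb R\to[0,\infty)$ is convex, $h(0)=0$, and $h(x)\to\infty$ as $|x|\to\infty$. The ambiguity set $\Theta$ is a nonempty, convex, weakly compact set of distributions on a bounded interval $[0,\Xi]$.*

We allow zero demand, as in footnote 1 of Chen and Sun. For $s\le S$, the $(s,S)$ policy orders up to $S$ when $x_t<s$ and does not order otherwise.

### 2.2 Three kinds of nature

Given the risk tolerance $R$, a history dependent policy $\omega$ and a strategy $\sigma$ of nature, the *cost* is

$$J(\omega,\sigma)=\limsup_{T\to\infty}\frac RT\ln \mathbf E\exp(C_T/R).$$

For $R=\infty$ it is $\limsup_T \mathbf EC_T/T$.

A *static* nature uses one $f\in\Theta$ throughout. An *oblivious* nature fixes a sequence $(f_t)\in\Theta^\infty$ in advance, so that demands are independent. An *adaptive* nature chooses the conditional distribution of $D_t$ from $\Theta$ after observing the history, including $y_t$. Define

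$$\lambda_{\rm st}=\sup_{f\in\Theta}\inf_\omega J(\omega,f),\qquad \lambda_{\rm ob}=\inf_\omega\sup_{\sigma\text{ oblivious}}J(\omega,\sigma),\qquad \lambda_{\rm ad}=\inf_\omega\sup_{\sigma\text{ adaptive}}J(\omega,\sigma).$$

Then $\lambda_{\rm st}\le\lambda_{\rm ob}\le\lambda_{\rm ad}$. In $\lambda_{\rm st}$ the planner is even told the distribution.

The value $\lambda_{\rm ob}$ corresponds to criterion (12) of Chen and Sun with independent demands. Their recursion (13) computes the value of the $T$-period game against an adaptive nature. Our bounds on $\lambda_{\rm ad}$ come from finite horizon estimates that are uniform in the opponent's strategy, so they also bound the growth rate of that recursion.

Dividing $k$ and $h$ by a finite $R$ and setting the risk tolerance to one divides every cost by $R$. All proofs therefore take $R=1$, except for the risk neutral part of Appendix A.

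**Lemma 1** *(a) Let $s\le S$, $S\ge0$ and $c>0$. Let $W_t:(-\infty,S]\to[c,1]$ be Borel functions with $W_t=1$ on $(-\infty,s)$ and $W_t(S)\le e^{-k}$. Suppose that*

$$\mathbf E_f\big[e^{h(y-D)}W_{t+1}(y-D)\big]\le e^\lambda W_t(y)$$

*for all $y\in[s,S]$ and every $f$ that nature can use in period $t$. Then the $(s,S)$ policy has $\mathbf Ee^{C_T}\le e^{\lambda T}/c$.*

*(b) Let $Y:\mathbb R\to[e^{-k},1]$ and $y\mapsto f_y\in\Theta$ be Borel, and let $\bar y\le\infty$. Suppose that*

$$\mathbf E_{f_y}\big[e^{h(y-D)}Y(y-D)\big]\ge e^\lambda Y(y)\quad\text{for all }y\le\bar y.$$

*If nature uses $f_{y_t}$ in period $t$, then every policy that keeps $y_t\le\bar y$ has $\mathbf Ee^{C_T}\ge e^{\lambda T-k}$.*

**Proof.** In (a), $e^kW_t(y_t)\le1=W_t(x_t)$ whenever an order is placed. Hence the expectation of $e^{C_T-\lambda T}W_{T+1}(x_{T+1})$ is nonincreasing in $T$. In (b), $e^kY(y_t)\ge1\ge Y(x_t)$, so the expectation of $e^{C_T-\lambda T}Y(x_{T+1})$ is nondecreasing. ■

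## 3 Comparison of the infinite horizon models

All instances below satisfy Assumption 2.1.

**Theorem 3.1** *For each $\zeta\in(0,1)$ there is an $m_0$ such that the following hold for all $m\ge m_0$ and all $R\in(0,\infty)$.*

*(a) Whenever $\Theta$ is the convex hull of $m$ distributions,*

$$\lambda_{\rm ad}\le(1+\zeta)\frac m{\ln m}\,\lambda_{\rm st}.$$

*(b) There is such an instance, with $h$ consisting of three linear pieces, in which*

$$\lambda_{\rm ad}>(1-\zeta)\frac m{\ln m}\,\lambda_{\rm ob}.$$

*In this instance, any $(s,S)$ policy that is optimal against the adaptive nature costs more than the right hand side under every fixed $f\in\Theta$.*

Thus the worst cases of $\lambda_{\rm ad}/\lambda_{\rm st}$ and $\lambda_{\rm ad}/\lambda_{\rm ob}$ are both asymptotic to $m/\ln m$. The next theorem places no restriction on the number of extreme points of $\Theta$.

**Theorem 3.2** *For every $R\in(0,\infty]$:*

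*(a) $\lambda_{\rm ob}\le1400\,\lambda_{\rm st}$.*

*(b) $\lambda_{\rm ad}\le8e^{k/R}\lambda_{\rm st}$. In particular, $\lambda_{\rm ad}\le8\lambda_{\rm st}$ for a risk neutral planner.*

*(c) If $h(x)=c_+x^++c_-x^-$ with $c_+,c_->0$, then $\lambda_{\rm ad}\le53\,\lambda_{\rm st}$.*

We first construct a candidate policy and determine what the static value says about it. Parts (b) and (c) of Theorem 3.2 need only this step, and are proved in Appendices A and B. We then treat rare demands, derive the other two upper bounds, and construct the instance of Theorem 3.1(b).

### 3.1 A candidate policy

Fix $\ell>\lambda_{\rm st}$ and $\varepsilon\in(0,1/4]$. Each upper bound is proved with $\ell$ in place of $\lambda_{\rm st}$, after which we let $\ell\downarrow\lambda_{\rm st}$. Put $\delta=e^\ell-1$ and $B=1+\delta/\varepsilon$. We repeatedly use $\ell\le\delta$, and $1+c\delta\le e^{c\ell}$ for $c\ge1$.

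Consider the convex, coercive function

$$F(y)=\max_{f\in\Theta}\mathbf E_fe^{h(y-D)}.$$

Under a fixed $f$, every policy costs at least $\min_y\ln\mathbf E_fe^{h(y-D)}$, and this minimum is attained in $[0,\Xi]$. By the minimax theorem, some $y_0\in[0,\Xi]$ satisfies $F(y_0)\le e^{\lambda_{\rm st}}<B$. Hence

$$\{y:F(y)\le B\}=[a,b],\qquad b>0,\qquad Q:=b-a>0.$$

Our candidate is the $(a,b)$ policy.

Let $f_a$ and $f_b$ attain the maxima in $F(a)$ and $F(b)$. Call $\phi\in\Theta$ *confining* if $\phi\ge\varepsilon f_a+\varepsilon f_b$ as measures. By convexity, $\mathbf E_{f_a}e^{h(y-D)}\ge B$ for $y<a$, and $\mathbf E_{f_b}e^{h(y-D)}\ge B$ for $y>b$. Since $e^h\ge1$, every confining $\phi$ satisfies

$$\mathbf E_\phi e^{h(y-D)}\ge e^\ell\quad\text{for }y\notin[a,b].\tag1$$

Write $h=h_++h_-$, where $h_+(z)=h(\max(z,0))$ and $h_-(z)=h(\min(z,0))$. Define

$$g(z)=(e^{h_-(z)}-1)\mathbf 1\{z<a\},\qquad r_f(x)=\mathbf E_f\,g(\max(x,a)-D),\qquad \mu_f(z)=\mathbf E_f\min(D,z).$$

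The function $r_f$ is nonincreasing in $x$, affine in $f$, and at most $\delta/\varepsilon$. For every $y\in[a,b]$, $f\in\Theta$ and nondecreasing $v:[0,\Xi]\to[0,1]$,

$$\mathbf E_f\big[e^{h(y-D)}v(D)\big]\le B^2\big(\mathbf E_fv(D)+r_f(y)\big).\tag2$$

Indeed, $e^{h_+(y-D)}$ is nonincreasing in $D$ and has mean at most $B$, whereas $e^{h_-(y-D)}v(D)$ is nondecreasing. Chebyshev's correlation inequality therefore removes the first factor at the price $B$. Moreover, $e^{h_-(a)}\le F(a)=B$, so $e^{h_-}\le B+g$. This gives (2).

**Lemma 2** *For each confining $\phi$ there is a nonincreasing $Y:(-\infty,b]\to[0,1]$ with $Y=1$ on $(-\infty,a)$ and $Y(b)<e^{-k}$, such that for $x\le b$, $z\ge0$ and $d>0$,*

$$\big(\delta+\mathbf P_\phi(D>z)\big)Y(x)\ge\mathbf E_\phi[Y(x-D);D>z]+\varepsilon r_\phi(x),\tag3$$

$$Y(x)\ge e^{-\ell(z+d)/\mu_\phi(d)}\,Y(x-z)\quad\text{if }\mu_\phi(d)>0,\tag4$$

$$k\,\mu_\phi(d)\le\ell\,(Q+d).\tag5$$

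**Proof.** Set $Y=1$ below $a$, and on $[a,b]$ solve

$$Y(x)=\frac{\mathbf E_\phi Y(x-D)+\varepsilon r_\phi(x)}{1+\delta}.$$

This defines a contraction in the supremum norm that preserves nonincreasing $[0,1]$-valued functions, so such a solution exists. Since $\varepsilon r_\phi\le\delta$,

$$(1+\delta)Y(x)\ge\mathbf E_\phi Y(x-D)+\varepsilon r_\phi(x)\quad\text{for all }x\le b.\tag6$$

Extend $Y$ by the constant $Y(b)$ to the right of $b$. Then $\mathbf E_\phi[e^{h(y-D)}Y(y-D)]\ge e^\ell Y(y)$ for every $y$. On $[a,b]$ this follows from $e^hY\ge Y+g$, and elsewhere from (1) and monotonicity. If $Y(b)\ge e^{-k}$, Lemma 1(b) with $f_y\equiv\phi$ would give $\lambda_{\rm st}\ge\ell$. Hence $Y(b)<e^{-k}$.

To obtain (3), use $Y(x-D)\ge Y(x)$ on $\{D\le z\}$ in (6).

Now suppose $\mu_\phi(d)>0$, as (5) is trivial otherwise. Let $\tau$ be the first $t$ with $\sum_{i\le t}\min(D_i,d)>z$. Wald's identity gives $\mathbf E\tau\le(z+d)/\mu_\phi(d)$. By (6) and optional stopping,

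$$Y(x)\ge\mathbf E\big[e^{-\ell\tau}Y(x-D_1-\dots-D_\tau)\big].$$

Monotonicity and Jensen's inequality yield (4). When $x=b$ and $z=Q$, the value of $Y$ inside the expectation is 1. Together with $Y(b)<e^{-k}$, this yields (5). ■

### 3.2 Rare demands

Fix a second parameter $\kappa>0$ and put

$$L=\frac1{\varepsilon\kappa},\qquad \beta=\frac{(1+\kappa)\delta}{1-3\varepsilon},\qquad A=2e^L(1+L),\qquad d=\inf\Big\{z>0:\max_{f\in\Theta}\mu_f(z)\le\kappa\delta z\Big\}.$$

The function $\max_f\mu_f(z)/z$ is continuous and nonincreasing for $z>0$, and tends to zero. Consequently every $f\in\Theta$ satisfies

$$\mathbf P_f(D>d)\le\kappa\delta,\qquad \mu_f(d)\le\kappa\delta d,$$

and some $f_*\in\Theta$ has $\mu_{f_*}(d)=\kappa\delta d$.

We regard demands above $d$ as rare. For bounded Borel $u$ on $(-\infty,b]$, define

$$K_fu(x)=\mathbf E_f[u(x-D);D>d].$$

These operators are positive, affine in $f$, and of norm at most $\kappa\delta$. They are convolutions, so *they commute*.

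Call $u$ *regular* if it is bounded, nonnegative and nonincreasing and, when $d>0$, satisfies $u(x-z)\le e^{2Lz/d}u(x)$ for $z\ge0$. Regularity is preserved by nonnegative linear combinations, finite maxima, uniform limits and each $K_f$. For regular $u$, convexity of the exponential on $[0,d]$ gives

$$\mathbf E_fu(x-D)\le(1+\kappa e^{2L}\delta)\,u(x)+K_fu(x).\tag7$$

This inequality is immediate when $d=0$.

Let $\xi$ be exponential with mean one, and put $\tilde u(x)=\mathbf E\,u(x-d\xi/(2L))$. If $u$ is bounded, nonnegative and nonincreasing, then $\tilde u$ is regular and $\tilde u\ge u$. Let $\psi$ be this smoothing of $\mathbf 1\{x<a\}$, and define

$$q_f=K_f\psi+\tilde r_f.$$

The function $q_f$ is regular and affine in $f$.

**Lemma 3** *For all $f\in\Theta$ and $n\ge1$, $K_f^{n-1}q_f(b)\le A\beta^ne^{-k}$. If $k\ge2L+2$, then also $\psi(b)\le e^{-k}/4$.*

**Proof.** Take $Y$ from Lemma 2 for $\phi=\varepsilon(f_a+f_b+f_*)+(1-3\varepsilon)f$. Inequality (3), with $z=d$ and then with $z=\Xi$, gives

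$$K_fY\le\beta Y,\qquad r_f\le\frac{\delta}{\varepsilon(1-3\varepsilon)}Y\le L\beta Y.$$

If $d>0$, then $\mu_\phi(d)\ge\varepsilon\kappa\delta d$, so (4) gives $Y(x-z)\le e^{L(1+z/d)}Y(x)$. Since $\mathbf Ee^{\xi/2}=2$, we get $\tilde Y\le2e^LY$, which also holds when $d=0$. As $\psi\le\tilde Y$, it follows that $q_f\le A\beta Y$. Applying $K_f^{n-1}$ proves the first claim.

If $d=0$, then $\psi(b)=0$. Otherwise (5) gives $k\le L(1+Q/d)$. For $k\ge2L+2$ this implies $\psi(b)=e^{-2LQ/d}\le e^{2L-2k}\le e^{-k-2}$. ■

The next lemma reduces the evaluation of the $(a,b)$ policy to a problem about rare demands alone.

**Lemma 4** *Let $k\ge2L+2$ and $\Lambda>0$. Suppose there are regular functions $U_t$ with $U_t(b)\le e^{-k}/2$ and*

$$U_{t+1}+K_fU_{t+1}+q_f\le(1+\Lambda)U_t\tag8$$

*for every $f$ that nature can use in period $t$. Then the $(a,b)$ policy costs at most $\ln(1+\Lambda)+(2/\varepsilon+\kappa e^{2L})\ell$.*

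**Proof.** Let $Z_t=\psi+U_t+e^{-k}/4$ and $W_t=\min(1,Z_t)$. Then $W_t\ge e^{-k}/4$, $W_t=1$ below $a$, and $W_t(b)\le e^{-k}$. For $y\in[a,b]$, apply (2), then (7) to $\psi+U_{t+1}$, and then (8):

$$\begin{aligned}\mathbf E_f\big[e^{h(y-D)}W_{t+1}(y-D)\big]&\le B^2\big(\mathbf E_fZ_{t+1}(y-D)+r_f(y)\big)\\&\le B^2(1+\kappa e^{2L}\delta)\big(Z_{t+1}+K_fU_{t+1}+q_f\big)(y)\\&\le B^2(1+\kappa e^{2L}\delta)(1+\Lambda)Z_t(y).\end{aligned}$$

The left side is also at most $B$, so $Z_t$ may be replaced by $W_t$ on the right. Since $\kappa e^{2L}\ge2/\varepsilon\ge1$, Lemma 1(a) gives the result. ■

### 3.3 Oblivious case

**Proof of Theorem 3.2(a).** If $R=\infty$, or $R=1$ and $k<4$, the claim follows from part (b). So assume $k\ge4$, and take $\varepsilon=1/4$ and $\kappa=4$. Then $L=1$, $\beta=20\delta$ and $A=4e$. Let $\Lambda=25e\beta$. Given a sequence $(f_t)$, define

$$U_t=\sum_{i\ge0}(1+\Lambda)^{-i-1}u_{t,i},\qquad u_{t,i}=(I+K_{f_t})\cdots(I+K_{f_{t+i-1}})\,q_{f_{t+i}}.$$

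The series converges uniformly because $\Lambda>\kappa\delta$. Hence $U_t$ is regular, and it satisfies (8) with equality. Summing by parts,

$$U_t=\sum_{T\ge1}\Lambda(1+\Lambda)^{-T-1}\sum_{i<T}u_{t,i}.$$

Fix $T$ and let $\bar f\in\Theta$ be the average of $f_t,\dots,f_{t+T-1}$. By commutativity, for $i<T$ the operator product in $u_{t,i}$ is dominated term by term by $\sum_{n<T}(TK_{\bar f})^n/n!$. Also $\sum_{i<T}q_{f_{t+i}}=Tq_{\bar f}$. Lemma 3 and the inequality $T^n/n!\le e^n\binom Tn$ give

$$\sum_{i<T}u_{t,i}(b)\le Ae^{-k}\sum_{n=1}^T\frac{(T\beta)^n}{(n-1)!}\le Ae^{-k}\sum_{n=1}^Tn(e\beta)^n\binom Tn.$$

Since $\sum_T\Lambda(1+\Lambda)^{-T-1}\binom Tn=\Lambda^{-n}$, we obtain

$$U_t(b)\le Ae^{-k}\sum_{n\ge1}n\,25^{-n}=\frac{100e}{576}\,e^{-k}<\frac{e^{-k}}2.$$

By Lemma 4, the $(a,b)$ policy costs at most $(500e+8+4e^2)\ell<1400\ell$. This policy does not depend on $(f_t)$. ■

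### 3.4 Adaptive case

**Proof of Theorem 3.1(a).** Let $\Theta$ be the convex hull of $f^1,\dots,f^m$, and write $K_j$ and $q_j$ for $K_{f^j}$ and $q_{f^j}$. Take $\kappa=\varepsilon$, so that $L$ and $A$ depend only on $\varepsilon$. If $k<2L+2$, Theorem 3.2(b) gives a bound independent of $m$. We may thus assume $k\ge2L+2$. Put

$$z=(1-\varepsilon)\frac{\ln m}m,\qquad \Lambda=\frac\beta{(1-2\varepsilon)z},$$

and define

$$V_1=\max_jq_j,\qquad V_{n+1}=\max_jK_jV_n,\qquad U=\sum_{n\ge1}\Lambda^{-n}V_n.$$

Since $\Lambda>\delta>\kappa\delta$, the function $U$ is regular. Moreover, $K_fU+q_f\le\Lambda U$ for all $f\in\Theta$, so $U_t\equiv U$ satisfies (8). It remains to bound $U(b)$.

Let $P_n$ be the sum of all monomials $K_1^{\nu_1}\cdots K_m^{\nu_m}$ of degree $n$, each taken once. Because the operators commute, $K_jP_n$ is a partial sum of $P_{n+1}$ for every $j$. Induction gives

$$V_{n+1}\le P_nV_1.$$

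Let $w$ be uniform on the probability simplex in $\mathbb R^m$, and let $f^w=\sum_jw_jf^j$. For $\sum_j\nu_j=n$, the Dirichlet integral is

$$\mathbf E\prod_jw_j^{\nu_j}=\frac{(m-1)!\prod_j\nu_j!}{(n+m-1)!}.$$

The multinomial theorem therefore gives

$$P_n=\binom{n+m-1}n\,\mathbf E_w\big[K_{f^w}^n\big].$$

Let $\bar f$ be the uniform mixture of the $f^j$, so that $V_1\le mq_{\bar f}$. Given $n\ge0$, choose $i$ with $V_{n+2}(b)=K_iV_{n+1}(b)$. Then

$$V_{n+2}(b)\le m\binom{n+m-1}n\,\mathbf E_w\big[K_iK_{f^w}^nq_{\bar f}(b)\big].$$

For each $w$, apply Lemma 3 to $f=\varepsilon f^i+\varepsilon\bar f+(1-2\varepsilon)f^w$:

$$\varepsilon^2(1-2\varepsilon)^nK_iK_{f^w}^nq_{\bar f}(b)\le K_f^{n+1}q_f(b)\le A\beta^{n+2}e^{-k}.$$

Lemma 3 also gives $V_1(b)\le A\beta e^{-k}$. Summing over $n$,

$$U(b)\le Ae^{-k}\left(z+\frac{mz^2}{\varepsilon^2(1-z)^m}\right).$$

For fixed $\varepsilon$, the bracket is $O(m^{-\varepsilon}\ln^2m)$. Hence $U(b)\le e^{-k}/2$ once $m$ exceeds a threshold that depends only on $\varepsilon$. Lemma 4 and $\ln(1+\Lambda)\le(\Lambda/\delta)\ell$ now give

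$$\lambda_{\rm ad}\le\left(\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)(1-3\varepsilon)}\cdot\frac m{\ln m}+\frac2\varepsilon+\varepsilon e^{2L}\right)\ell.$$

Choose $\varepsilon$ small in terms of $\zeta$, and then $m_0$ large. ■

### 3.5 A matching instance

In the instance below, each rare demand leaves an inventory level that tells nature which distribution to use next.

**Proposition 1** *Let $m,n\ge2$ and $0<\Gamma<(m^{n-1}/n!)^{1/n}$. There is an instance with $R=1$, with $\Theta$ the convex hull of $m$ distributions, and with $h$ consisting of three linear pieces, in which $\lambda_{\rm ad}>\Gamma\lambda_{\rm ob}$. In this instance, any $(s,S)$ policy that is optimal against the adaptive nature costs more than $\Gamma\lambda_{\rm ob}$ under every fixed $f\in\Theta$.*

For $n=\lceil\ln m\rceil$, Stirling's formula gives $(m^{n-1}/n!)^{1/n}\sim m/\ln m$. Thus the proposition implies Theorem 3.1(b).

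**Proof.** Put $\rho=p\,m^{1-1/n}$. By taking $p>0$ and $\varepsilon>0$ small, we can choose $H$, $H'$ and $\ell$ with

$$0<H<H'<\ln(1+\rho),\qquad \ell>\ln\big(1+p\,(n!)^{1/n}\big),\qquad (1-2\varepsilon)H>\Gamma\ell.$$

These numbers stay fixed while $k\to\infty$.

*Construction.* Form a graph whose nodes are the words over $\{1,\dots,m\}$ with at most $n-1$ letters, together with a terminal node $\dagger$. A word with fewer than $n-1$ letters has an edge to each of its $m$ one-letter extensions. A word with $n-1$ letters has one edge, to $\dagger$. The *label* of an edge is the last letter of the word that it leaves, or 1 if it leaves the empty word. A *route* is a path from the empty word to $\dagger$. It has $n$ edges.

Give the edges not entering $\dagger$ lengths $d_e\in(0,1/n)$ which, together with 1, are linearly independent over the rationals. Choose the other lengths so that every route has length 1. All lengths are then positive and distinct.

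If a multiset of edges has total length 1, comparing coefficients shows that it contains exactly one edge into $\dagger$ and is the route ending in that edge. Only finitely many multisets have total length below 2. Hence, for some $\Delta\in(0,1)$, the routes are the only multisets with total length in $[1-\Delta,1+\Delta]$.

Let $f^j$ put mass $p\exp(-kd_e)$ on $d_e$ for each edge with label $j$, mass $e^{-2k}$ on 2, and the remaining mass on 0. Let $\Theta$ be the convex hull of the $f^j$, and let

$$h(x)=k^2x^-+\frac H\Delta\,(x-3+\Delta)^+.$$

As $k\to\infty$,

$$\eta_k:=\max_{f\in\Theta}\mathbf P_f(D>0)\to0,\qquad \max_{f\in\Theta}\mathbf E_fe^{\alpha kD}\to1\quad\text{for each fixed }\alpha\in(0,1).\tag9$$

From now on $k$ is sufficiently large.

*Step 1: $\lambda_{\rm ob}\le\ell$.* The $(2,3-\Delta)$ policy pays only fixed costs. Consider an order cycle starting in any period, against any oblivious nature, and let $N$ be its duration. If the cycle ends, either its nonzero demands form a route, in some order, or they total more than $1+\Delta$.

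For the first possibility, fix the times $t_1<\dots<t_n=N$ of the nonzero demands. Also fix one of the $n!$ ways to assign the positions along a route to these times. Nature's distribution at time $t$ is $\sum_jw_t(j)f^j$, with deterministic weights. The probability of a given route is at most $p^ne^{-k}$ times the product of the weights of its labels at the assigned times. The labels after the first range over $\{1,\dots,m\}^{n-1}$, once each, so these products sum to at most one. Since $\sum_{t_1<\dots<t_n}e^{-\ell t_n}=(e^\ell-1)^{-n}$,

$$\mathbf E\big[e^{k-\ell N};\text{ route}\big]\le n!\left(\frac p{e^\ell-1}\right)^n<1.$$

For the second possibility, take $\alpha=1/(1+\Delta/2)$. By (9), $\exp(\alpha k\sum_{i\le t}D_i-\ell t)$ is a supermartingale. The contribution to $\mathbf Ee^{k-\ell N}$ is therefore at most $e^{k-\alpha k(1+\Delta)}$, which tends to zero.

Thus $\mathbf E[e^{k-\ell N}\mid\text{past}]\le c$ for every cycle, with a constant $c<1$. Summing over the number of completed cycles gives $\mathbf Ee^{C_T-\ell T}\le e^k/(1-c)$.

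*Step 2: $\lambda_{\rm ad}\ge(1-2\varepsilon)H$.* Put $\bar y=3-\varepsilon\Delta$. For each node $v$, let $x_v$ be $\bar y$ minus the distance from the empty word to $v$, so that $x_\dagger=2-\varepsilon\Delta$. Set $\pi_\dagger=1$. For a word $v$ with $i$ letters, set

$$\pi_v=m^{n-1-i}(p/\rho)^{n-i}\exp\big(-k(x_v-x_\dagger)\big).$$

The empty word has $\pi_v=e^{-k}$, and all values lie in $[e^{-k},1]$ for large $k$. Direct substitution shows that every word $v$ satisfies

$$\sum_{e:\,v\to v'}p\exp(-kd_e)\,\pi_{v'}=\rho\,\pi_v.\tag{10}$$

Define the nonincreasing function $Y(y)=\max\{\pi_v:x_v\ge y\}$ for $y\le\bar y$, with $Y=e^{-k}$ above $\bar y$. We bound $\mathbf E[e^{h(y-D)}Y(y-D)]/Y(y)$ from below in three cases.

- If $x_\dagger<y\le\bar y$, take a word $v$ attaining $Y(y)$. Let nature use $f^j$, where $j$ labels the edges leaving $v$. By (10), zero demand and these edges give at least $1-\eta_k+\rho\ge e^{H'}$.
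- If $y\le x_\dagger$, then under any $f\in\Theta$ the demand 2 gives at least $\exp(k^2\varepsilon\Delta-2k)\ge e^{H'}$.
- If $y>\bar y$, then under any $f\in\Theta$ zero demand gives at least $(1-\eta_k)e^{(1-\varepsilon)H}\ge e^{(1-2\varepsilon)H}$.

Lemma 1(b) yields $\lambda_{\rm ad}\ge(1-2\varepsilon)H>\Gamma\lambda_{\rm ob}$. It also shows that a policy which never exceeds $\bar y$ costs at least $H'$ against the adaptive nature.

*Step 3: the optimal policy overstocks.* Under the $(2,3)$ policy, the demand in a completed cycle exceeds 1, and hence exceeds $1+\Delta$. Therefore

$$C_T\le k+HT+\frac k{1+\Delta}\sum_{t\le T}D_t.$$

By (9), this policy costs at most $H+o(1)<H'$ against the adaptive nature. By Step 2, any $(s,S)$ policy that does at least as well has $S>\bar y$.

Under a fixed $f\in\Theta$, such a policy reaches $S$ with positive probability and stays there while demand is zero. Its cost is thus at least $h(S)+\ln(1-\eta_k)\ge(1-2\varepsilon)H>\Gamma\lambda_{\rm ob}$. ■

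## Appendix

### A Proof of Theorem 3.2(b)

Take $\varepsilon=1/4$. For $f\in\Theta$, the mixture $\phi=(f_a+f_b)/4+f/2$ is confining. By (5) with $d=Q$,

$$\mu_f(Q)\le2\mu_\phi(Q)\le4\ell Q/k.\tag{11}$$

Let $W(x)=\exp(-k(x-a)^+/Q)$ for $x\le b$. For $y\in[a,b]$ we have $W(y-D)\le W(y)e^{k\min(D,Q)/Q}$. Writing $e^h=1+(e^h-1)$ and using (11),

$$\mathbf E_f\,e^{h(y-D)+k\min(D,Q)/Q}\le1+(e^k-1)\frac{\mu_f(Q)}Q+4\delta e^k\le1+8e^k\delta.$$

Lemma 1(a) gives $\lambda_{\rm ad}\le8e^k\ell$.

For $R=\infty$, redefine $F(y)=\max_f\mathbf E_fh(y-D)$ and $[a,b]=\{F\le4\ell\}$. Define $Q$, $f_a$, $f_b$ and $\phi$ as before. The argument of Section 3.1 gives $b>0$, $Q>0$, and $\mathbf E_\phi h(y-D)\ge\ell$ outside $[a,b]$.

We claim that (11) still holds, and may assume $\mu_\phi(Q)>0$. Let $\tau(z)$ be the first $t\ge0$ with $D_1+\dots+D_t>z$, and put $u(x)=\ell\,\mathbf E_\phi\tau(\min(x,b)-a)$. This function is nonnegative and nondecreasing, and $u(y)=\ell+\mathbf E_\phi u(y-D)$ on $[a,b]$. Hence

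$$\mathbf E_\phi[h(y-D)-u(y-D)]\ge\ell-u(y)\quad\text{for every }y.$$

If $u(b)\le k$, then $\mathbf E_\phi[C_T-\ell T-u(x_{T+1})]$ is nondecreasing under every policy, contradicting $\lambda_{\rm st}<\ell$. So $k<u(b)\le2\ell Q/\mu_\phi(Q)$ by Wald's identity, which proves (11).

Under the $(a,b)$ policy, the fixed costs up to period $T$ total at most $k+(k/Q)\sum_{t\le T}\min(D_t,Q)$. They therefore contribute at most $4\ell$ to the long run average. Holding and backlogging contribute at most $4\ell$ more. ■

### B Proof of Theorem 3.2(c)

By part (b) we may assume $R=1$. Keep $\varepsilon=1/4$, $f$ and $\phi$ from the first part of Appendix A, and take $Y$ from Lemma 2. The idea is to use lots four times as large.

By Jensen's inequality, $h(y-\mathbf E_fD)\le\ln B\le4\ell$ on $[a,b]$. Thus $Q\le8\ell/\min(c_+,c_-)$. Let $[s,S]=[b,b+4Q]$ if $c_+\le c_-$, and $[s,S]=[b-4Q,b]$ otherwise. In both cases,

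$$h(y-D)\le h(b-D)+32\ell\quad\text{for }y\in[s,S].\tag{12}$$

Fix $z>0$, and put $n=\lceil Q/z\rceil$ and $\chi=\mathbf P_\phi(D>z)/(\delta+\mathbf P_\phi(D>z))$. By (3), $Y(x)\ge\chi Y(x-z)$, and $Y(x)\ge\chi$ if $x-z\le a$. Hence $\chi^n\le Y(b)<e^{-k}$, which gives

$$\mathbf P_f(D>z)\le\frac{2\delta}{e^{k/n}-1}.$$

Put $\theta=k/(4Q)$. Then $k/n\ge2\theta z$ for $z\le Q$, and $n=1$ for $z\ge Q$. Using (11),

$$\begin{aligned}\mathbf E_fe^{\theta\min(D,4Q)}-1&=\theta\mu_f(Q)+\int_0^Q\theta(e^{\theta z}-1)\mathbf P_f(D>z)\,dz+\int_Q^{4Q}\theta e^{\theta z}\mathbf P_f(D>z)\,dz\\&\le\ell+2\delta\ln2+2\delta\le5\delta.\end{aligned}$$

Inequality (3) with $z=\Xi$ also gives $r_f(b)\le8\delta e^{-k}$. Now apply (12), and then (2) at the point $b$ with $v(D)=e^{\theta\min(D,4Q)-k}$. For $y\in[s,S]$,

$$\mathbf E_f\,e^{h(y-D)+\theta\min(D,4Q)}\le e^{32\ell}(1+4\delta)^2(1+13\delta)\le e^{53\ell}.$$

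Lemma 1(a) with $W(x)=e^{-\theta(x-s)^+}$ completes the proof. ■

### C Concluding remarks and additional discussions

If $k=0$, the base stock level $y_0$ of Section 3.1 costs at most $\lambda_{\rm st}$ against an adaptive nature, so the three values coincide. With a fixed cost and risk aversion, the shape of $h$ is decisive. Two linear pieces keep the ratio bounded, whereas three make it unbounded. The middle piece in our instance describes a warehouse in which storage is free up to a capacity. The planner then cannot enlarge her lots cheaply, as she does in Appendix B.

The instances of Proposition 1 use very rare demands and a very large $k/R$. Theorem 3.2(b) shows that a large $k/R$ is necessary, but we have not determined the sharp dependence on it. The constants 8, 53 and 1400 have not been optimized.

We have not treated pricing, where profits can vanish and a different measure of loss is needed. Finally, the proof of Theorem 3.2(a) shows that $(s,S)$ policies come within a constant factor of optimal against an oblivious nature. The exactly optimal policy for that problem remains open.
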